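# A Short Proof of Selection Consistency for Adaptive Sparse Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive sparse canonical correlation method of An, Guo and Wang is considered. Its main theorem states that, with the tuning parameters chosen by BIC, the relevant predictors and the relevant responses are both identified consistently. A short proof of the full theorem is given. It rests on one deterministic inequality, and it needs no convergence rate for the penalized estimator and no least squares fits of submodels. The case of growing dimensions is also treated briefly, by locating the threshold at which a variable is selected. This shows that the published growing dimension theorem is false as stated, and it supplies a corrected version.

*Keywords:* Adaptive Lasso; BIC; Canonical Correlation Analysis; Multivariate Regression; Selection Consistency

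## 1. INTRODUCTION

When a regression has many predictors and many responses, one would like to discard the irrelevant variables on both sides. For a single response, the adaptive LASSO of [12] selects predictors consistently. For several responses, [2] proposed adaptive sparse canonical correlation analysis (ASCCA), which applies that penalty to the canonical loadings. The main result of [2] is that ASCCA, tuned by BIC, recovers both the true predictors and the true responses. This is Theorem 4 there together with its corollary, and it rests on Theorems 2 and 3 there.

Results of this kind are usually proved along the lines of [10] and [9]. One first establishes the rate and the selection consistency of the penalized estimator at a reference tuning parameter. Underfitted and overfitted models are then excluded by studying least squares fits of submodels. This is the route of [2], where the rate comes from a limit theorem for minimizers of convex random functions. The most compact version we know, given by [6], has the same stages.

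We show that the rate and the submodel fits can both be dropped. Specifically, with $p$ predictors and tuning parameter $\lambda$, the penalty at the unpenalized solution is at most $p\lambda$. Hence penalization raises the residual sum of squares by at most $p\lambda$. For a reference value $\lambda=o(\log n)$, this costs less than BIC charges for one variable, and a single comparison finishes the proof. The link between relevant responses and canonical loadings follows by regressing the predictors on the responses.

Several ingredients are known. The bound $p\lambda$ appears for linear regression in [1], where it is derived from a coordinatewise inequality. Selection consistency for deterministic tuning is also proved there, through a convergence rate. Lemma 4 of [2] compares with the unpenalized solution too, but bounds the penalty differently. The reference tuning parameter and the comparison with the full model come from the standard argument [10, 6]. The factorization in Appendix A can be found in [3]. Our selection threshold is the one found by [8] for orthogonal designs, and the perturbation step in Appendix D is the classical argument of [4] and [11], written out for one vector. Our contributions are the shorter route through these ingredients and the correction of Theorem 5 of [2].

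Section 2 describes the method and states the results. Section 3 gives the counterexample, and Section 4 concludes. All proofs are in the Appendix, and none uses a result of [2].

## 2. THE ASCCA METHOD AND ITS CONSISTENCY

### 2.1. The Regression Framework

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a mean zero vector $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Its covariance blocks are $\Sigma_{xx}$, $\Sigma_{xy}=\Sigma_{yx}^\top$ and $\Sigma_{yy}$, with $\Sigma_{xx}$ and $\Sigma_{yy}$ positive definite. The model is
$$Y=B^\top X+\mathcal E. \tag{1}$$
The true predictor model $\mathcal M_T$ indexes the nonzero rows of $B$. A set $\mathcal N\subset\{1,\dots,q\}$ is called sufficient if $X$ and $Y_{\mathcal N^c}$ are conditionally independent given $Y_{\mathcal N}$. The true response model $\mathcal N_T$ is the intersection of all sufficient sets.

### 2.2. Canonical Loadings

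Take the singular value decomposition
$$T=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}=\sum_{k=1}^{K_0}\rho_ku_kv_k^\top,\qquad 1\ge\rho_1\ge\dots\ge\rho_{K_0}>0,$$
so that $K_0=\operatorname{rank}(\Sigma_{xy})$. The $\rho_k$ are the canonical correlations, denoted by $\lambda_k$ in [2]. The loadings are $\mu_k=\Sigma_{xx}^{-1/2}u_k$ and $\nu_k=\Sigma_{yy}^{-1/2}v_k$. Write $\operatorname{supp}$ for the set of nonzero coordinates of a vector. The first result contains Theorems 1 and 2 of [2].

**Theorem 1.** *Suppose that $X$ and $\mathcal E$ in (1) are independent and normal. Then*
$$\mathcal M_T=\bigcup_{k\le K_0}\operatorname{supp}(\mu_k),\qquad \mathcal N_T=\bigcup_{k\le K_0}\operatorname{supp}(\nu_k),$$
*and $K_0\le\min\{|\mathcal M_T|,|\mathcal N_T|\}$.*

The proof is in Appendix A. It thus remains to estimate the supports of the loadings.

### 2.3. The Penalized Least Squares Estimator

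Replacing the covariance blocks by their sample versions defines $\hat T$, $\hat\rho_k\in[0,1]$, $\hat u_k$, $\hat v_k$, $\hat\mu_k$ and $\hat\nu_k$. We work on the event that $\hat\Sigma_{xx}$ and $\hat\Sigma_{yy}$ are invertible, whose probability tends to one in both settings below. Put
$$R_k(m)=n^{-1}\sum_{i=1}^n(X_i^\top m-Y_i^\top\hat\nu_k)^2 .$$
For $\lambda\ge0$, the ASCCA estimator $\hat\mu^*_{\lambda,k}$ minimizes
$$nR_k(m)+\lambda\sum_{j=1}^p|m_j|/|\hat\mu_{kj}|. \tag{2}$$
If $\hat\mu_{kj}=0$, then $m_j$ is held at zero and its penalty term is omitted. Let $\mathcal A_k=\operatorname{supp}(\mu_k)$ and $\widehat{\mathcal A}_{\lambda,k}=\operatorname{supp}(\hat\mu^*_{\lambda,k})$. The tuning parameter $\hat\lambda_k$ is a minimizer of
$$\mathrm{BIC}_k(\lambda)=\log R_k(\hat\mu^*_{\lambda,k})+|\widehat{\mathcal A}_{\lambda,k}|\,\frac{\log n}{n}. \tag{3}$$
One may restrict the search to the transition points of the piecewise linear solution path [5], zero included. Indeed, lowering $\lambda$ to the nearest such point increases neither term of (3).

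The selected predictors are $\widehat{\mathcal M}=\bigcup_{k\le K_0}\widehat{\mathcal A}_{\hat\lambda_k,k}$. Exchanging $X$ and $Y$ in this construction defines the selected responses $\widehat{\mathcal N}$. By the same exchange, every result below about $\mu_k$ has a counterpart for $\nu_k$.

### 2.4. Consistency with Fixed $p$ and $q$

Here the distribution of $(X,Y)$ does not depend on $n$. We assume the following.

(a) The estimators $\hat\Sigma_{xx}$, $\hat\Sigma_{xy}$, $\hat\Sigma_{yy}$, and $\hat\mu_k$, $\hat\nu_k$ for $k\le K_0$, are $\sqrt n$-consistent.

This is weaker than assumptions (a1) and (a2) of [2], which require these estimators to be asymptotically normal. The next result contains Theorem 3 of [2], where $\lambda=o(\sqrt n)$ is assumed and $\rho_k\mu_k$ is denoted by $\mu_k^*$.

**Theorem 2.** *Assume (a), $\lambda\to\infty$ and $\lambda/n\to0$. Then, for every $k\le K_0$,*

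*(1) $P(\widehat{\mathcal A}_{\lambda,k}=\mathcal A_k)\to1$;*

*(2) $\hat\mu^*_{\lambda,k}-\rho_k\mu_k=O_p(n^{-1/2}+\lambda/n)$.*

The proof is in Appendix B. Part (2) is included for completeness and is not used later.

We turn to the main theorem. The use of (3) presupposes $\rho_1<1$, both here and in [2]. If $\rho_1=1$, then $\hat\rho_1=1$ almost surely, the unpenalized residuals vanish, and $\mathrm{BIC}_1$ has no finite minimum.

**Theorem 3.** *Under (a), $P(\widehat{\mathcal A}_{\hat\lambda_k,k}=\mathcal A_k)\to1$ for every $k\le K_0$. Consequently, in the setting of Theorem 1,*
$$P(\widehat{\mathcal M}=\mathcal M_T\ \text{and}\ \widehat{\mathcal N}=\mathcal N_T)\to1 .$$

The proof is in Appendix C.

### 2.5. Consistency with Growing $p$ and $q$

Now the distribution may depend on $n$, while $K_0$ is fixed and $\lambda$ is deterministic. For a constant $\kappa>0$, write
$$d=p+q,\quad t=\frac\lambda n,\quad \delta=\frac d{\sqrt n},\quad \omega=\Big(\frac{d^{1+\kappa}}{\sqrt n}\Big)^{1/2},\quad \eta_k=\min_{j\in\mathcal A_k}|\mu_{kj}| .$$
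In this notation the conditions of [2] read as follows.

(A1) $p,q\to\infty$ and $\omega\to0$.

(A2) $X$ and $Y$ are normal, with $\Sigma_{xx}=I_p$ and $\Sigma_{yy}=I_q$.

(A3) The eigenvalues of $\hat\Sigma_{xx}$ and $\hat\Sigma_{yy}$ lie between two positive constants.

(A4) $\rho_k-\rho_{k+1}\ge l$ for $1\le k<K_0$, with a constant $l>0$.

(A5) $t\sqrt d\to0$ and $t/\omega\to\infty$.

(A6) $\eta_k/\max\{\omega,t\sqrt d\}\to\infty$ for every $k\le K_0$.

Theorem 5 of [2] asserts that (A1)–(A6) imply $P(\widehat{\mathcal A}_{\lambda,k}=\mathcal A_k)\to1$. We do not prove that statement, because it is false; see Section 3. The following result replaces it, and needs neither (A3) nor (A6).

**Theorem 4.** *Assume (A2), (A4) and $\delta\to0$, and let $k\le K_0$. There is a random variable $\Delta=O_p(\delta)$ such that, simultaneously for all $\lambda\ge0$,*
$$\{j:2\rho_k\mu_{kj}^2>t+\Delta\}\subset\widehat{\mathcal A}_{\lambda,k}\subset\{j:2\rho_k\mu_{kj}^2>t-\Delta\}. \tag{4}$$
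*In particular, under (A1), (A2), (A4) and (A5),*

*(1) $P(\widehat{\mathcal A}_{\lambda,k}\subset\mathcal A_k)\to1$;*

*(2) $P(\widehat{\mathcal A}_{\lambda,k}=\mathcal A_k)\to1$ if $2\rho_k\eta_k^2\ge t+t^2$ for all large $n$;*

*(3) $P(\widehat{\mathcal A}_{\lambda,k}=\mathcal A_k)\to0$ if $2\rho_k\eta_k^2\le t-t^2$ for all large $n$.*

The proof is in Appendix D. Since $t\to0$, parts (2) and (3) decide selection consistency except in a band of vanishing relative width around $2\rho_k\eta_k^2=t$.

The condition in part (2) holds whenever $\rho_k\eta_k$ is bounded away from zero. It also holds if $\rho_k$ is bounded away from zero and (A6) is imposed on $\eta_k^2$ in place of $\eta_k$. If it holds for every $k$, then in the setting of Theorem 1 we obtain $P(\bigcup_k\widehat{\mathcal A}_{\lambda,k}=\mathcal M_T)\to1$. The same is true for the responses under the corresponding conditions.

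## 3. A COUNTEREXAMPLE

Take $p=q=\lceil\log n\rceil$, $\kappa=1$, $\lambda=n^{4/5}$, and
$$\mu_1=\big(\sqrt{1-n^{-1/3}},\,n^{-1/6},\,0,\dots,0\big)^\top,\qquad \nu_1=(1,0,\dots,0)^\top .$$
Let $B=\mu_1\nu_1^\top/2$, and let $X\sim N(0,I_p)$ and $\mathcal E\sim N(0,I_q-\nu_1\nu_1^\top/4)$ be independent. Then (A2) holds, $K_0=1$, $\rho_1=1/2$, and (A4) is vacuous. For large $n$,
$$\omega=dn^{-1/4},\qquad t=n^{-1/5},\qquad \eta_1=n^{-1/6}.$$
Since $d=O(\log n)$, conditions (A1), (A5) and (A6) hold.

Condition (A3) holds almost surely for all large $n$, which is the sense in which [2] justifies it. Indeed, the Frobenius error of the sample covariance matrix has fourth moment $O(d^4/n^2)$, so the Borel–Cantelli lemma applies.

However, $2\rho_1\eta_1^2=n^{-1/3}=o(t)$. By Theorem 4(3), the probability of selecting $\mathcal A_1=\mathcal M_T=\{1,2\}$ tends to zero.

The gap in [2] is in the last step of its Lemma 6. There a quantity is bounded below by $\rho_k\eta_k+o_p(1)$ and is concluded to be positive. That inference requires $\rho_k\eta_k$ to stay away from zero, a case covered by Theorem 4(2).

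## 4. CONCLUSIONS

The selection consistency of ASCCA follows from evaluating its objective at the unpenalized solution and using the first order conditions. For fixed dimensions this recovers Theorems 1–4 of [2] in full. For growing dimensions, the loadings that survive are essentially those exceeding $\{\lambda/(2n\rho_k)\}^{1/2}$ in absolute value. As in [2], the theory takes $K_0$ as given and does not cover BIC tuning with growing dimensions.

## APPENDIX

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $O_p$ statements about vectors and matrices refer to it. In Appendices B–D we fix $k$ and abbreviate
$$S=\hat\Sigma_{xx},\quad a=\hat\mu_k,\quad r=\hat\rho_k,\quad \mu=\mu_k,\quad \rho=\rho_k,\quad \mathcal A=\mathcal A_k,\quad m_\lambda=\hat\mu^*_{\lambda,k}.$$

### Appendix A. Proof of Theorem 1

Let $U$ and $V$ have columns $\mu_k$ and $\nu_k$, $k\le K_0$, and let $D=\operatorname{diag}(\rho_1,\dots,\rho_{K_0})$. Then $\Sigma_{xy}=\Sigma_{xx}UDV^\top\Sigma_{yy}$. The regressions of $Y$ on $X$ and of $X$ on $Y$ therefore have coefficients
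$$B=\Sigma_{xx}^{-1}\Sigma_{xy}=U(DV^\top\Sigma_{yy}),\qquad G=\Sigma_{yy}^{-1}\Sigma_{yx}=V(DU^\top\Sigma_{xx}).$$
Both factors in parentheses have full row rank. Hence $B$ has the same zero rows as $U$, and $G$ has the same zero rows as $V$. The first fact identifies $\mathcal M_T$.

By normality, $X-G^\top Y$ is independent of $Y$. So $\mathcal N$ is sufficient exactly when $G^\top Y$ is almost surely a function of $Y_{\mathcal N}$. Since $Y$ has a positive density, this holds exactly when the rows of $G$ outside $\mathcal N$ vanish. This identifies $\mathcal N_T$. Finally, $U$ and $V$ have rank $K_0$, so each has at least $K_0$ nonzero rows. ∎

### Appendix B. Proof of Theorem 2

The definition of the sample loadings gives $\hat\Sigma_{xy}\hat\nu_k=rSa$ and $a^\top Sa=\hat\nu_k^\top\hat\Sigma_{yy}\hat\nu_k=1$. Expanding the square yields
$$R_k(m)=1-r^2+L(m),\qquad L(m)=(m-ra)^\top S(m-ra). \tag{5}$$

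**Lemma 1.** *Let $m=m_\lambda$ and $g=S(ra-m)$. Then $L(m)\le\min\{p\lambda/n,\,1\}$, and*
$$2n|a_j|g_j=\lambda\operatorname{sgn}(m_j)\ \text{ if } m_j\ne0,\qquad 2n|a_jg_j|\le\lambda\ \text{ if } m_j=0. \tag{6}$$

*Proof.* By (5), $m$ minimizes $nL(m)+\lambda\sum_j|m_j|/|a_j|$. This function is at most $p\lambda$ at $ra$, and equals $nr^2\le n$ at $0$. Its first order conditions are (6). ∎

Under (a), $r=a^\top\hat\Sigma_{xy}\hat\nu_k=\rho+O_p(n^{-1/2})$. Thus $ra\to_p\rho\mu$, while $S$ has a positive definite limit. For any random vectors $m$, it follows that
$$L(m)\to_p0\ \Longrightarrow\ m\to_p\rho\mu\ \Longrightarrow\ P(\operatorname{supp}(m)\supset\mathcal A)\to1. \tag{7}$$

*Part (1).* Let $m=m_\lambda$. Since $L(m)\le p\lambda/n\to0$, (7) shows that all of $\mathcal A$ is selected with probability tending to one. If $m_j\neq0$, then (6) and the Cauchy–Schwarz inequality $g_j^2\le S_{jj}L(m)$ give
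$$\lambda=4n^2a_j^2g_j^2/\lambda\le4pS_{jj}\,na_j^2 .$$
For $j\notin\mathcal A$ the right side is $O_p(1)$, whereas $\lambda\to\infty$. Hence $P(m_j\ne0)\to0$.

*Part (2).* On the event $\operatorname{supp}(m)=\mathcal A$, the vector $h=m-\rho\mu$ vanishes outside $\mathcal A$, and
$$S_{\mathcal A\mathcal A}h_{\mathcal A}=\{S(ra-\rho\mu)\}_{\mathcal A}-g_{\mathcal A}.$$
The first term on the right is $O_p(n^{-1/2})$, the second is $O_p(\lambda/n)$ by (6), and $S_{\mathcal A\mathcal A}^{-1}=O_p(1)$. ∎

### Appendix C. Proof of Theorem 3

Compare $\hat\lambda=\hat\lambda_k$ with $\lambda_0=\sqrt{\log n}$. By Theorem 2(1), $\operatorname{supp}(m_{\lambda_0})=\mathcal A$ with probability tending to one. Also $1-r^2\to_p1-\rho^2>0$. Subtract $\log(1-r^2)$ from both sides of $\mathrm{BIC}_k(\hat\lambda)\le\mathrm{BIC}_k(\lambda_0)$, and use (5), Lemma 1 and $\log(1+x)\le x$. With probability tending to one,
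$$\log\Big\{1+\frac{L(m_{\hat\lambda})}{1-r^2}\Big\}+|\operatorname{supp}(m_{\hat\lambda})|\frac{\log n}n\ \le\ \frac{p\lambda_0}{n(1-r^2)}+|\mathcal A|\frac{\log n}n\ <\ (|\mathcal A|+1)\frac{\log n}n .$$
Both terms on the left are nonnegative, so each is below the right side. The bound on the second gives $|\operatorname{supp}(m_{\hat\lambda})|\le|\mathcal A|$. The bound on the first gives $L(m_{\hat\lambda})\to_p0$, and hence $\operatorname{supp}(m_{\hat\lambda})\supset\mathcal A$ by (7). So the two sets are equal with probability tending to one.

The same holds with $X$ and $Y$ exchanged. Taking unions over $k\le K_0$ and applying Theorem 1 gives the last assertion. ∎

### Appendix D. Proof of Theorem 4

*Step 1: the unpenalized loadings.* Every coordinate of $(X,Y)$ is standard normal. So each of the $d^2$ entries of the sample covariance matrix, centered or not, has mean squared error at most $C/n$ for an absolute constant $C$. The error of that matrix is therefore $O_p(\delta)$ in Frobenius norm, and hence in operator norm. It follows that $S$, $\hat\Sigma_{yy}$ and their inverse square roots all equal $I+O_p(\delta)$. Since $\|T\|\le1$,
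$$\hat T=T+O_p(\delta),\qquad a=\hat u_k+O_p(\delta),\qquad r=\rho+O_p(\delta).$$
The last relation uses Weyl's inequality [7]: the $k$th singular values of two matrices differ by at most the operator norm of their difference.

Define
$$H=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad w=\frac1{\sqrt2}\begin{pmatrix}\mu\\\nu_k\end{pmatrix},\qquad \hat w=\frac1{\sqrt2}\begin{pmatrix}\hat u_k\\\hat v_k\end{pmatrix}.$$
Changing the sign of $\hat w$ does not affect the selected set, so assume $\hat w^\top w\ge0$. We may also assume $l\le1$.

The nonzero eigenvalues of the symmetric matrix $H$ are $\pm\rho_1,\dots,\pm\rho_{K_0}$, and $Hw=\rho w$. By (A4), all the remaining eigenvalues are at distance at least $\min\{l,\rho\}\ge l\rho$ from $\rho$. Hence
$$l\rho\,\|\hat w-w\|/\sqrt2\ \le\ l\rho\,\{1-(\hat w^\top w)^2\}^{1/2}\ \le\ \|(H-\rho I)\hat w\|=O_p(\delta),$$
where the last bound follows from $\hat T\hat v_k=r\hat u_k$ and $\hat T^\top\hat u_k=r\hat v_k$. Thus $\rho\|a-\mu\|=O_p(\delta)$, and
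$$\max_j|ra_j^2-\rho\mu_j^2|\le|r-\rho|\,\|a\|^2+\rho\|a-\mu\|\,\|a+\mu\|=O_p(\delta), \tag{8}$$
where $\mu_j$ denotes the $j$th coordinate of $\mu$.

*Step 2: the threshold.* Let $m$ and $g$ be as in Lemma 1. By (6), the quantity $2|a_j(m_j+g_j)|$ equals $2|a_jm_j|+t>t$ when $m_j\ne0$, and is at most $t$ otherwise. Therefore
$$m_j\ne0\iff2|a_j(m_j+g_j)|>t. \tag{9}$$
Now $m+g=ra+(S-I)(ra-m)$, and $\|ra-m\|\le\|S^{-1/2}\|$ because $L(m)\le1$. So, for every $j$ and $\lambda$, the quantity in (9) differs from $2\rho\mu_j^2$ by at most
$$\Delta=2\max_i|ra_i^2-\rho\mu_i^2|+2\|a\|\,\|S-I\|\,\|S^{-1/2}\|.$$
By Step 1 and (8), $\Delta=O_p(\delta)$. This proves (4).

Finally, (A1) and (A5) give $t\to0$ and $\delta\le\omega^2=o(t^2)$. Hence $\Delta<t^2<t$ with probability tending to one, and parts (1)–(3) follow from (4). ∎
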